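# A Critical Speed Ratio for Keeping a Differential Drive Robot under Surveillance with Many Slower Detection Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Differential Drive Robot (DDR) in the obstacle-free plane wants to leave the union of $N$ circular detection regions as early as possible. The regions are omnidirectional, and their maximum speed is $\rho<1$ times that of the DDR. They choose their initial positions, know the DDR's past motion, and may overlap freely. We study the longest time $T_N$ for which they can guarantee uninterrupted surveillance. Stationary regions achieve order $\sqrt N$, and no team exceeds order $N$. We prove that there is a critical ratio $\rho_c$, with $1/\sqrt2\le\rho_c<1$, that does not depend on the robot's size or the detection radius. For every $\rho>\rho_c$ we have $T_N=\Theta(N)$. For every $\rho<\rho_c$ we have $T_N=O(N^{1-\delta})$ for some $\delta>0$ depending on $\rho$. Moreover, $T_N\ge N^{(1+\rho)/2-o(1)}$ for every $\rho$, and $T_N$ has a growth exponent for all but countably many $\rho$. We do not determine the value of $\rho_c$ or the growth at $\rho=\rho_c$.

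## I. INTRODUCTION

A sensor cannot watch a faster robot forever, but a team of sensors can hand the robot from one member to the next. Ruiz [1] studied the escape of a DDR from one slower detection region and proposed cooperative surveillance as the next problem. A basic question in that problem is how much time a team of a given size can guarantee.

Two bounds are immediate. Stationary regions must cover every point that the DDR can reach, so surveillance for time $T$ takes order $T^2$ of them. Moving regions must at least cover a straight run. Each helps for a bounded time during such a run, so order $T$ are needed even if the run is announced in advance. The gap between $T$ and $T^2$ is the possible cost of not knowing where the DDR will go.

We show that this cost has a phase transition. Above a critical speed ratio, which is strictly less than one, $O(T)$ regions suffice against every maneuver. Unpredictability then gains the DDR only a constant factor over an announced straight run. Below the critical ratio, the DDR forces the team to have at least $T^{1+\delta}$ members for some $\delta>0$ and all large $T$. The precise statement is Theorem 1 in Section VI.

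## II. RELATED WORK

Surveillance with one circular detection region is a classical differential game [2]. The version in [1] has a DDR evader and one omnidirectional pursuer. Braun, Coutinho, Molloy and Shames [3] give partial solutions for two pursuers and an evader with a bounded turning rate. Rubio and Ruiz [4] find the complete value for two pursuers and an omnidirectional evader. These works treat teams of one or two. We study the dependence on the team size.

The closest work is Gillott's study [5] of a covering game of Bollobás and Leader. On an $n\times n$ grid with the $\ell_\infty$ metric, cops of speed one must occupy the vertex of a robber of speed two after every turn. Gillott proves that $\Omega(n^{1.357})$ cops are necessary and $O(n^{1.999})$ suffice, and notes that the arguments adapt to other speeds. Our game is Euclidean, and we make no claim about the grid. To our knowledge, neither a linear upper bound against a strictly faster evader nor a critical ratio was known in either planar model.

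We borrow three devices from [5]: counting pursuers in disjoint squares (Lemma 3(b)), shifting a chain of pursuers to fill a hole (Lemma 5), and rotating teams that follow a fictitious evader (Corollary 1). Reflecting the evader's velocity is a classical rule in equal-speed pursuit. The interception step of Lemma 5 follows Pshenichnyi's surrounding principle [6]. Solving a fractional problem and rounding it online is standard for the $k$-server problem [7], and replacing a measure-preserving map by a permutation goes back to Lax [8].

This paper contributes 1) a strategy with which $O(T)$ strictly slower pursuers maintain surveillance for time $T$ when the speed ratio is close to one, 2) a proof that polynomially more are needed when the ratio is below $1/\sqrt2$, 3) a proof that a single critical ratio separates these behaviors, and 4) explicit bounds on the growth exponent.

## III. PROBLEM FORMULATION

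We call the DDR the *evader* and the centers of the detection regions the *pursuers*. We choose the time unit so that the evader's maximum speed is one. As in [1], its position $e$ and heading $\theta$ satisfy

$$\dot e=\frac{u_1+u_2}{2}(\cos\theta,\sin\theta),\qquad \dot\theta=\frac{u_2-u_1}{2b},\qquad |u_1|,|u_2|\le1,$$

where $2b>0$ is the distance between the wheels and $e(0)=0$. The pursuers $p_1,\dots,p_N$ satisfy $|\dot p_i|\le\rho$, where $0<\rho<1$. There are no obstacles or collision constraints.

The pursuers choose their initial positions knowing the evader's initial configuration. They then use a *nonanticipative* strategy: their motion up to time $t$ depends only on the evader's motion up to time $t$. Let $r_d>0$ be the detection radius. We define $T_N$ as the supremum of the times $T$ for which some strategy guarantees

$$\min_i|p_i(t)-e(t)|\le r_d\qquad(0\le t\le T)$$

against every evader control. Constants in asymptotic notation may depend on the speeds, on $b$ and on $r_d$.

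A *path* is any 1-Lipschitz curve $e:[0,\infty)\to\mathbb R^2$ with $e(0)=0$. Every DDR motion gives a path, and all our pursuer strategies work against every path. The *reduced space* is the frame that translates with the evader without rotating. A pursuer at $x$ has reduced position $q=x-e$.

We also use a relaxation in which pursuers can be divided. A *divisible team of speed* $v\in[0,1)$ is a finite measure space $(\Omega,\mu)$ together with a nonanticipative rule for each member $a\in\Omega$. The rule assigns a $v$-Lipschitz trajectory $x_a$ to every path, and $a\mapsto x_a(t)$ must be measurable for each path and time. Note that $q_a=x_a-e$ is 2-Lipschitz. The team *covers up to* $T$ if, for every path,

$$\mu\{a:|q_a(t)|\le1\}\ge1\qquad(0\le t\le T).\tag{1}$$

Let $M(T,v)$ be the infimum of $\mu(\Omega)$ over such teams.

## IV. TERMINAL CONDITIONS

We first find conditions that force the game to end. Suppose that the evader translates at maximum speed. The coordinate of each $p_i-e$ along its heading decreases at rate at least $1-\rho$. Hence the times at which one pursuer detects it lie in an interval of length $2r_d/(1-\rho)$, and

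$$T_N\le\frac{2Nr_d}{1-\rho}.\tag{2}$$

Integrating (1) along the same run gives $M(T,v)\ge(1-v)T/2$. A stationary lattice gives $M(T,v)=O(T^2)$.

The game must also end soon if too few pursuers remain near the evader. Applying this observation at two scales gives the next lemma.

**Lemma 1.** *The limit $\alpha(v)=\lim_{T\to\infty}\log M(T,v)/\log T$ exists, lies in $[1,2]$, and is nonincreasing in $v$. Moreover,*

$$M(T,v)\le(1+2T)^{\alpha(v)}\qquad\text{for every }T>0.\tag{3}$$

*Proof.* Take a team that covers up to $S+(1+2S)T$, and fix a path up to a time $t\le(1+2S)T$. Only members with $|q_a(t)|\le1+2S$ can detect the evader during $[t,t+S]$. With their responses to the continuations of the path, these members form a team that covers up to $S$. Their mass is therefore at least $M(S,v)$.

Now divide lengths and times by $1+2S$, and divide $\mu$ by $M(S,v)$. The resulting team covers up to $T$. Thus

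$$M(S+T+2ST,v)\ge M(S,v)\,M(T,v).$$

Since $(1+2S)(1+2T)=1+2(S+T+2ST)$, the quantity $\log M(T,v)$ is a superadditive function of $\log(1+2T)$. It is also nonnegative and nondecreasing. By Fekete's lemma, $\log M(T,v)/\log(1+2T)$ converges to its supremum, which gives the limit and (3). The range of $\alpha$ follows from the two bounds above. Monotonicity holds because a faster team can imitate a slower one. ∎

The next lemma transfers lower bounds on $M$ to the DDR.

**Lemma 2.** *If $\rho<v<1$, then $T_N\le N^{1/\alpha(v)+o(1)}$.*

*Proof.* Put $s=\rho/v<1$ and $h=\pi b/(1-s)$. The DDR can follow any $s$-Lipschitz curve $f$ with $f(0)=0$ as follows. It rests during $[0,h]$. During $[kh,(k+1)h]$, for $k\ge1$, it rotates in place and then translates from $f((k-1)h)$ to $f(kh)$. This takes at most $\pi b+sh=h$. The motion is nonanticipative and stays within $2h$ of $f(t)$.

For $T<T_N$, the $N$ pursuers can therefore keep one of their number within $R=r_d+2h$ of every such $f$ until time $T$. Multiplying lengths by $1/R$ and times by $s/R$ gives $M(sT/R,v)\le N$. Lemma 1 completes the proof. ∎

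## V. MOTION STRATEGIES

### A. Strategies for the evader

By (3), any unbounded gain over the straight run implies a polynomial gain. A single right-angle turn at an unknown time provides one.

**Lemma 3.** *Let $v<1/\sqrt2$. Then (a) $\alpha(v)>1$, and (b) $1/\alpha(v)\le\frac12-\frac12\log_2(1-\sqrt2v)$.*

*Proof.* (a) Put $c=(1/\sqrt2-v)/2$ and $S=\lceil1/c\rceil$. Take a team that covers up to $2T$, where $T>S$ is an integer. Let $(X,Y)$ be the reduced position of a member $a$ when the evader follows $e(t)=(t,0)$, and set

$$P=(Y-X)/\sqrt2,\qquad Q=(Y+X)/\sqrt2.$$

Then $\dot P\ge2c$ and $\dot Q\le-2c$. Let $E_a$ be the set of times at which $P,Q>0$ and $c/2\le P/Q\le2/c$. For $t<t'$ in $E_a$,

$$P(t')\le\tfrac2cQ(t')\le\tfrac2cQ(t)\le\tfrac4{c^2}P(t).$$

Consequently,

$$\int_{E_a}\frac{dt}{P}\le\frac1{2c}\log\frac4{c^2}.\tag{4}$$

Now let the evader turn at a time $t\le T$ and continue with velocity $(0,1)$. The team's positions at time $t$ are the same as in the straight run. If $a$ detects the evader at time $t+s$, with $s\ge S$, then

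$$|(X,Y)(t)-(0,s)|\le1+vs\le(v+c)s.$$

It follows that $P(t),Q(t)\in[cs,2s]$. Hence $t\in E_a$ and $1/s\le2/P(t)$.

Since $2/(1-v)<7$, a given member detects the evader for at most seven integers $s$. Multiply (1) at time $t+s$ by $1/s$ and sum over $s=S,\dots,T$. This gives

$$\log(T/S)\le14\int_{\{a:\ t\in E_a\}}\frac{d\mu(a)}{P_a(t)}.$$

Integrating over $t\in[0,T]$ and using (4), we obtain $M(2T,v)\ge c'T\log(T/S)$ with $c'>0$. If $\alpha(v)=1$, this contradicts (3) for large $T$.

(b) Put $\lambda=2/(1-\sqrt2v)\ge2$, and take a team that covers up to $4\lambda^J$. We claim the following for each $j\le J$: on every path, at every time $t\le4(\lambda^J-\lambda^j)$, the open square of half-side $2\lambda^j$ centered at $e(t)$ contains mass at least $4^j$. The case $j=0$ follows from (1).

To pass from $j$ to $j+1$, put $x=\lambda^{j+1}$. The evader can reach each of the four points $e(t)+(\pm x,\pm x)$ in time $\sqrt2x\le4(\lambda^{j+1}-\lambda^j)$. By the claim for $j$, mass $4^j$ must already lie, at time $t$, in the open square of half-side $2\lambda^j+\sqrt2vx=x$ about each of these points. The four squares are disjoint and lie in the square of half-side $2x$ about $e(t)$. This proves the claim. Thus $M(4\lambda^J,v)\ge4^J$, which gives (b). ∎

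### B. A reflection strategy for every speed ratio

**Lemma 4.** *For every $v\in[0,1)$, $\alpha(v)\le2/(1+v)$.*

*Proof.* Choose a smooth function $s:[0,\infty)\to[0,v]$ that equals $0$ on $[0,1/2]$ and $v$ on $[1,\infty)$. A member with reduced position $q=rn$, where $|n|=1$, uses the velocity

$$\dot x=s(r)\,\big(\dot e-2(\dot e\cdot n)n\big).$$

Its speed is at most $v$. The resulting field $\dot q=F(q,\dot e)$ is smooth and Lipschitz in $q$, and linear in $\dot e$.

For $\dot e=(1,0)$, in polar coordinates $(r,\phi)$, the radial and tangential components of $F$ are $-(1+s)\cos\phi$ and $(1-s)\sin\phi$. For a radial density $w$ we thus have

$$\operatorname{div}(wF)=\frac{\cos\phi}{r}\Big[(1-s)w-\big(r(1+s)w\big)'\Big].$$

Let $w>0$ be the function that makes the bracket vanish and equals $1$ on $[0,1/2]$. For $r\ge1$ it is a constant multiple of $r^{-2v/(1+v)}$. By rotational symmetry and linearity, $\operatorname{div}(wF)=0$ for every value of $\dot e$. By Liouville's formula, the flow generated by any path preserves the measure $w(|q|)\,dq$.

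Start the team with this measure, restricted to $|q|\le1+2T$. No omitted member could reach the unit disk by time $T$, so until then the disk carries a fixed positive mass. The total mass is $O(T^{2/(1+v)})$. Multiplying the measure by a constant gives (1). ∎

### C. A linear-size team for speed ratios near one

When $\rho$ is close to one, a pursuer must lose ground along the evader's velocity, but it can move sideways much faster than it loses ground. We describe this by an auxiliary game in the reduced space.

A *wind* is a right-continuous, piecewise constant unit vector $\omega(t)$, with finitely many changes in each bounded interval. A particle moves *legally* if, almost everywhere,

$$\dot q\cdot\omega\ge1,\qquad|\dot q|\le Z:=4000.\tag{5}$$

Its velocity may depend on the wind up to and including the current time. A particle *drifts* if $\dot q=\omega$. The goal is to keep some particle near the origin.

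Let $\beta_1,\beta_2,\beta_3$ be the unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. We say that $\omega$ *blocks* direction $i$ if $|\omega\cdot\beta_i|<1/2$. The winds that block a direction form two open arcs of half-width $\pi/6$ about its normals. These six arcs are disjoint, so **at most one direction is blocked at any time**.

For $\ell\in\{1,2,4,\dots\}$, a *formation of size $\ell$* consists of three rows with a common center $c$, where $|c|\le\ell$. Row $i$ has a particle at $c+j\beta_i$ for each integer $j$ with $|j|\le40\ell$. The formation has $n(\ell)=3(80\ell+1)\le243\ell$ particles.

**Lemma 5.** *Starting from any formation of size $\ell$ at time $0$, there is a legal strategy that, for every wind, keeps some particle within $6Z$ of the origin at each time in $[\ell,6\ell]$.*

The idea is that two rows pass through the origin most of the time. During the rare exceptions, these rows supply smaller formations that take over.

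*Proof.* We use induction on $\ell$ and consider only times in $[0,6\ell]$. Afterwards all particles drift.

*Step 1: motion of the rows.* Let $h_i$ be the distance from the origin to the line of row $i$. When $h_i>0$, let $\nu_i$ be the unit normal pointing from that line toward the origin. Let $\sigma_i=1$ if $\omega\cdot\beta_i\ge0$, and $\sigma_i=-1$ otherwise. Row $i$ translates as follows.

| State of row $i$ | Velocity |
|---|---|
| blocked | $\omega$ |
| not blocked, $h_i=0$ | $2\sigma_i\beta_i$ |
| not blocked, $h_i>0$ (*returning*) | $1000\,\nu_i+2002\,\sigma_i\beta_i$ |

Each of these velocities satisfies (5). Call a time *calm* if no row is returning. At a calm time, at least two rows have $h_i=0$. The calm times, and also the other times, form finitely many intervals that are closed on the left.

Initially $\sum_i h_i\le3\ell$. Only a blocked row increases its $h_i$, at rate at most one, while a returning row decreases its $h_i$ at rate $1000$. Therefore

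$$\text{the total time that is not calm is at most }9\ell/1000.\tag{6}$$

The operations below do not affect the motion of the three lines.

*Step 2: alarms.* After the first calm time, an *alarm* begins whenever a time $t_0$ is not calm and no alarm is in force. It ends at the first later calm time that lies outside all the intervals

$$[t_0+3m,\ t_0+4m),\qquad m=1,2,4,\dots$$

If the alarm is still in force at time $t_0+3m$, we perform a *launch of size $m$* during the corresponding interval.

The times just before $t_0$ are calm, so by continuity two rows have $h_i(t_0)=0$. We call them the *suppliers* of this alarm. At the start of a launch of size $m$, they satisfy $h_i\le3m$.

A launch of size $m$ occurs only if $[t_0+2m,t_0+3m)$ contains no calm time. These intervals are disjoint over all launches of all alarms. By (6),

$$\sum_{\text{launches}}m\le9\ell/1000.\tag{7}$$

In particular, every launch has $m<\ell$. No launch occurs when $\ell=1$, so that case needs no induction hypothesis.

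*Step 3: a launch.* Call $q\cdot\beta_i$ the *coordinate* of a particle in row $i$. From each supplier, detach the $n(m)$ particles with the smallest coordinates that are at least $100m$. Also detach the $n(m)$ particles with the largest coordinates that are at most $-100m$. Step 5 verifies that these four blocks exist and have unit spacing. Their coordinates then have absolute value at most $343m$.

Consider a formation of size $m$ centered at the origin at time $t_0+3m$. Let its points drift, and call them *targets*. Assign to each target $p$ its own particle from each of the four blocks. For these four particles $q$,

$$p-q=\mp s\beta_i+o,\qquad100m\le s\le343m,\qquad|o|\le43m,$$

with both signs and both suppliers represented. For any wind, one supplier is not blocked, so one of the four particles satisfies $(p-q)\cdot\omega\ge50m-43m>0$.

Each of the four particles uses the legal velocity

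$$\omega+1600\,\frac{p-q}{|p-q|}$$

when $(p-q)\cdot\omega\ge0$, and drifts otherwise. The directions of the vectors $p-q$ do not change. Hence, until one particle arrives, at least one is always approaching the target at rate $1600$. The four distances initially add up to at most $4\cdot386m<1600m$, so one particle arrives within time $m$. All four then drift.

At time $t_0+4m$, the particles that arrived form a formation of size $m$, since its center has drifted by at most $m$. They now follow the strategy given by induction. They keep a particle within $6Z$ of the origin throughout

$$[t_0+5m,\ t_0+10m].\tag{8}$$

Detached particles never rejoin the rows.

*Step 4: closing the gaps.* The launch leaves two gaps in each supplier, where the spacing is $n(m)+1$ instead of one. We close them one after the other during the launch. To close a gap, add $1600\,\sigma_i\beta_i$ to the velocity of all particles of the row on the side from which $\sigma_i\beta_i$ points toward the gap.

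The gap shrinks at rate $1600$ for every wind, so both gaps close within time $486m/1600<m$. The added velocity has nonnegative inner product with $\omega$, and the total speed is at most $(1000^2+3602^2)^{1/2}<Z$. The motion is therefore legal, and unit spacing is restored before the launch ends.

*Step 5: the rows are long enough.* The two end particles of a row start with coordinates of opposite signs and absolute value at least $39\ell$. By (6), Step 1 changes each coordinate by at most

$$2\cdot6\ell+2000\cdot9\ell/1000=30\ell.$$

By (7), Step 4 changes it by at most $486\cdot9\ell/1000<4.4\ell$. The end coordinates thus keep their signs and have absolute value greater than $4.6\ell$. The blocks only require coordinates up to $343m<3.1\ell$ in absolute value. By induction over successive launches, all blocks exist and no end particle is detached. Outside launches, each row has unit spacing and extends to both sides of coordinate zero.

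*Step 6: surveillance.* By (6), the first calm time precedes $\ell$. Let $t\in[\ell,6\ell]$. If no alarm is in force, then $t$ is calm and no launch is in progress, so a particle is within $1/2$ of the origin.

Otherwise, let $t_0$ be the start of the current alarm. By continuity, a particle was within $1/2$ of the origin at time $t_0$. If $t\le t_0+5$, that particle is still within $1/2+5Z\le6Z$. If $t>t_0+5$, choose a power of two $m$ such that $t$ lies in (8). The launch of size $m$ has taken place, and its formation provides the required particle. ∎

**Proposition 1.** *If $\varepsilon=1-\rho\le10^{-8}$, then $N$ pursuers can keep every path under surveillance for time $10^{-8}Nr_d/\varepsilon$.*

*Proof.* One pursuer following $p=\rho e$ achieves time $r_d/\varepsilon$, so assume $N\ge486$. Let $J$ be the largest integer with $486\cdot2^J\le N$. Start formations of sizes $1,2,\dots,2^J$ centered at the origin. They use at most $N$ particles. During $[0,1]$, a particle that started at the origin stays within $Z$ of it. Together with Lemma 5, this keeps a particle within $6Z$ of the origin until time $6\cdot2^J>N/162$.

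We now return to the plane. Put $h=r_d/4$. Let $\bar e$ vanish on $[0,h]$, satisfy $\bar e((k+1)h)=e(kh)$ for integers $k\ge0$, and be affine between these times. Then $|\bar e-e|\le r_d/2$. The velocity $u$ of $\bar e$ is piecewise constant, has norm at most one, and is known at the start of each piece.

Put $\lambda=r_d/(12Z)$. At auxiliary time $2\varepsilon t/\lambda$, use the wind $-u(t)/|u(t)|$, or a fixed unit vector if $u(t)=0$. Each particle $q$ defines a pursuer

$$p(t)=\bar e(t)+\lambda\,q(2\varepsilon t/\lambda).$$

Its velocity is $u+2\varepsilon\dot q$. By (5) and $2\varepsilon Z^2\le1$,

$$|\dot p|^2\le|u|^2-4\varepsilon|u|+4\varepsilon^2Z^2\le1-4\varepsilon+2\varepsilon\le\rho^2.$$

Some pursuer is within $r_d/2+6Z\lambda=r_d$ of the evader at every time up to $\lambda N/(324\varepsilon)$, which exceeds $10^{-8}Nr_d/\varepsilon$. ∎

### D. From divisible teams to individual pursuers

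To obtain linear growth at every ratio above the critical one, we must round a divisible team while losing only a constant factor. An arbitrarily small increase in speed is enough.

**Proposition 2.** *Let $0\le v<\rho<1$. For $T\ge1$, there are $O(T^{\alpha(v)})$ pursuers of speed $\rho$ that keep every path under surveillance for time $T$.*

*Proof.* By scaling, we may take $r_d=6$, and we may assume that $T$ is an integer. Fix $A\ge100$ with $v+63/A\le\rho$. Put $\kappa=A^{-2}$ and $d(\xi)=A+|\xi|$. Constants may depend on $A$. We round coarsely and rarely far from the evader, and finely and often near it.

*Step 1: cells.* Divide the reduced space into rings $r_j\le|\xi|<r_{j+1}$, where $r_0=0$ and $r_{j+1}=r_j+\kappa(A+r_j)/10$. Keep the rings that meet the closed disk of radius $2AT$, and let $D$ be their union. The first ring is a single cell, marked at the origin. Cut every other ring into equal sectors whose inner arc has length between one and two ring widths. Mark each sector at its middle radius and middle angle.

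Number the cells $C_1,C_2,\dots$ outward, ring by ring, so that consecutive cells touch. Let $z_n$ be the marked point of $C_n$. The cells have three properties:

- Every point of $C_n\cup C_{n+1}$ is within $\kappa d(z_n)$ of $z_n$.
- The cell $C_n$ contains the closed disk of radius $2\delta_n$ about $z_n$, where $\delta_n=c\,d(z_n)$ for a constant $c>0$.
- Each ring has boundedly many cells, and $A+r_j$ grows geometrically.

For each cell, scale a divisible team of speed $v$ by $\delta_n$ and translate it by $z_n$, so that it keeps mass at least one within $\delta_n$ of $z_n$ during $[0,T]$. By (3), mass $2(1+2T/\delta_n)^{\alpha(v)}$ suffices. Let $(\Omega,\mu)$ be the union of these teams. Since $\delta_n=O(T)$, summing a geometric series gives $\mu(\Omega)=O(T^{\alpha(v)})$.

*Step 2: delayed positions.* For $k=0,\dots,T$, define $g_k:[0,\infty)\to[0,k]$ as follows. It equals $k$ on $[0,A]$, equals $2^j\lfloor k/2^j\rfloor$ at $A2^j$ for each $j\ge0$, and is affine between these points. It is $1/A$-Lipschitz, so

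$$k-s/A\le g_k(s)\le k.\tag{9}$$

For $k\ge1$, let $\lambda_k$ be the largest power of two dividing $k$, and put $R_k=2A\lambda_k\le2AT$. Then $g_{k-1}\le g_k$, with equality on $[R_k,\infty)$.

For each member $a$, the function $\tau-g_k(|q_a(\tau)|)$ increases with slope at least $1/2$. It has a unique zero $\tau_a(k)$, which lies in $[0,k]$ and is nondecreasing in $k$. Set $\xi_a(k)=q_a(\tau_a(k))$. This point is measurable in $a$ and is known at time $k$. Uniqueness of the zero gives

$$\xi_a(k)=\xi_a(k-1)\quad\text{if either point has norm at least }R_k.\tag{10}$$

We claim that $\mu\{a:\xi_a(k)\in C_n\}\ge1$ for every $k$ and $n$. At time $\tau=g_k(|z_n|)$, mass at least one lies within $\delta_n$ of $z_n$. For these members, $|\tau-g_k(|q_a(\tau)|)|\le\delta_n/A$. Hence $|\tau_a(k)-\tau|\le2\delta_n/A$, and so $|\xi_a(k)-z_n|\le2\delta_n$. This proves the claim.

By (10), whether $\xi_a(k)$ lies in $D$ does not depend on $k$. Discard the members for which it does not. Then multiply $\mu$ by a factor in $[1,2]$ so that its total mass is an integer $N$.

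*Step 3: tokens.* At step $k$, divide $[0,N]$ into consecutive intervals $I_n(k)$ of lengths $\mu\{a:\xi_a(k)\in C_n\}$. Call the intervals $(i-1,i)$ *slots*. Since each $I_n(k)$ has length at least one, a slot meets at most two of them, and these are consecutive. The *site* of the slot is the marked point $z_n$ of the first one that it meets.

For $k\ge1$, let $n_k$ be the last index in the last ring that meets $\{|\xi|<R_k\}$. By (10), each cell with $n>n_k$ has the same members at steps $k-1$ and $k$. Thus $I_n(k)=I_n(k-1)$ for $n>n_k$.

Rearrange $[0,N]$ by a piecewise translation that is the identity on these intervals and that, for all $n,n'$, moves length

$$\mu\{a:\xi_a(k-1)\in C_n,\ \xi_a(k)\in C_{n'}\}$$

from $I_n(k-1)$ into $I_{n'}(k)$. The lengths moved between slots form a doubly stochastic matrix. By Birkhoff's theorem [9], every such matrix is a convex combination of permutation matrices. In particular, some permutation uses only positive entries.

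Place one token in each slot at step $0$, and move the tokens by such a permutation at each later step. We make all choices by fixed rules, so step $k$ depends only on the path up to time $k$.

*Step 4: the route of a token.* Fix a token, and let $\zeta_k$ be its site at step $k$. Put

$$d_k=d(\zeta_k),\qquad t_k=g_k(|\zeta_k|),\qquad y_k=\zeta_k+e(t_k).$$

Call step $k$ *idle* if $\zeta_{k-1}$ has index greater than $n_k$. The token then keeps its slot, and none of these quantities changes. Otherwise call the step *active*. In an active step $|\zeta_{k-1}|\le2R_k$, so

$$d_{k-1}\le5A\lambda_k.\tag{11}$$

In an active step, the token uses a positive matrix entry. Hence some member $a$ satisfies $|\xi_a(j)-\zeta_j|\le\kappa d_j$ for both $j=k-1$ and $j=k$. For these $j$ we also have $|\tau_a(j)-t_j|\le\kappa d_j/A$. Since $x_a$ is $v$-Lipschitz and $q_a$ is 2-Lipschitz,

$$|y_k-y_{k-1}|\le v(t_k-t_{k-1})+\eta_k,\qquad|d_k-d_{k-1}|\le2(t_k-t_{k-1})+\eta_k,\tag{12}$$

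where $\eta_k=2\kappa(d_{k-1}+d_k)$. For idle steps, (12) holds with $\eta_k=0$. By (9), $t_k-t_{k-1}\le d_{k-1}/A$. The second inequality in (12) then gives $1/2\le d_k/d_{k-1}\le2$.

Let $k<k'$ be consecutive active steps. Since $d_{k'-1}=d_k$, inequality (11) shows that both $\lambda_k$ and $\lambda_{k'}$ are at least $d_{k-1}/(10A)$. The smaller of these powers of two divides $k'-k$. Thus

$$\eta_k\le6\kappa d_{k-1}\le60(k'-k)/A.$$

For integers $j<l$, the last active step $k$ in $(j,l]$, if there is one, has $\eta_k\le6\kappa d_l$. Therefore

$$\sum_{j<k\le l}\eta_k\le60(l-j)/A+6\kappa d_l.$$

By (9), we also have $t_l-t_j\le l-j+d_j/A$. Summing the second inequality in (12) and using $A\ge100$ gives $d_j\le2d_l+3(l-j)$. Summing the first now gives

$$\sum_{j<k\le l}|y_k-y_{k-1}|\le\Big(v+\frac{63}A\Big)(l-j)+\frac{3d_l}A\le\rho(l-j)+\frac{3d_l}A.\tag{13}$$

*Step 5: the pursuers.* Assign one pursuer to each token. It starts at $y_0$ and walks along the polygon $y_0y_1y_2\cdots$ at speed $\rho$. The vertex $y_k$ becomes available at time $k$, and the pursuer waits whenever it has finished the available part.

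Fix an integer $l$ with $1\le l\le T$. Let $j\in[1,l]$ be the last integer time at which the pursuer has finished the polygon up to $y_{j-1}$. Such a time exists, since $j=1$ qualifies. The pursuer moves at full speed during $[j,l]$. By (13), its distance from $y_l$ at time $l$ is at most

$$\rho(l-j+1)+3d_l/A-\rho(l-j)\le1+3d_l/A.$$

The token in the first slot at step $l$ has site $0$, so it has $d_l=A$ and $y_l=e(l)$. Its pursuer is within $4$ of the evader at time $l$. This also holds for $l=0$. That pursuer stays within $6$ of the evader throughout $[l,l+1]$. ∎

## VI. CHARACTERIZATION OF THE SOLUTION

Define

$$\gamma(v)=1/\alpha(v),\qquad\rho_c=\inf\{v\in[0,1):\alpha(v)=1\}.$$

Neither depends on $b$ or $r_d$. By Lemma 1, $\gamma$ is nondecreasing and takes values in $[1/2,1]$. We write $\gamma(\rho-)$ and $\gamma(\rho+)$ for its one-sided limits.

**Theorem 1.** *The critical ratio satisfies $1/\sqrt2\le\rho_c\le1-10^{-8}$. In the game of Section III, the following hold for all $b,r_d>0$ and $0<\rho<1$.*

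*(a) If $\rho>\rho_c$, then $T_N=\Theta(N)$.*

*(b) If $\rho<\rho_c$, then $T_N=O(N^{1-\delta})$ for some $\delta=\delta(\rho)>0$.*

*(c) For every $\rho$,*

$$\frac{1+\rho}2\le\gamma(\rho-)\le\liminf_{N\to\infty}\frac{\log T_N}{\log N}\le\limsup_{N\to\infty}\frac{\log T_N}{\log N}\le\gamma(\rho+).$$

*In particular, $T_N=N^{\gamma(\rho)+o(1)}$ for all but countably many $\rho$. If $\rho<1/\sqrt2$, then also $\gamma(\rho+)\le\frac12-\frac12\log_2(1-\sqrt2\rho)$.*

*(d) If $\rho\ge1-10^{-8}$, then for every $N\ge1$,*

$$10^{-8}\,\frac{Nr_d}{1-\rho}\le T_N\le2\,\frac{Nr_d}{1-\rho}.$$

*Proof.* Proposition 1 holds against every path, so $\alpha(v)=1$ for $v\ge1-10^{-8}$. Lemma 3(a) gives $\alpha(v)>1$ for $v<1/\sqrt2$. These facts give the bounds on $\rho_c$.

For (a), choose $v\in(\rho_c,\rho)$. Then $\alpha(v)=1$, so Proposition 2 gives $T_N=\Omega(N)$. The upper bound is (2).

For (b), choose $v\in(\rho,\rho_c)$. Then $\alpha(v)>1$, and Lemma 2 applies.

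For (c), let $v\uparrow\rho$ in Proposition 2 and Lemma 4, and let $v\downarrow\rho$ in Lemmas 2 and 3(b). A monotone function has at most countably many discontinuities.

Part (d) combines Proposition 1 with (2). ∎

By (c), any positive pursuer speed improves on stationary regions by a power of $N$. As $\rho\to0$, the gain in the exponent is of exact order $\rho$. The same critical ratio also governs permanent surveillance of a bounded workspace.

**Corollary 1.** *Suppose that all players are confined to a disk of radius $L$ and that the evader starts at its center. Let $N_L$ be the least number of pursuers that can maintain surveillance forever. As $L\to\infty$, we have $N_L=\Theta(L)$ if $\rho_c<\rho<1$. If $0<\rho<\rho_c$, we have $N_L=\Omega(L^{1+\delta})$ for some $\delta=\delta(\rho)>0$.*

*Proof.* The boundary does not restrict the evader before time $L$, so $T_{N_L}\ge L$. Both lower bounds follow from Theorem 1.

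Now let $\rho_c<v<\rho$. Put $\lambda=\rho/v>1$ and $H=\max\{L/(\lambda-1),\,2L/\rho\}$. Apply Proposition 2 with pursuers of speed $v$ and a divisible team whose speed lies in $(\rho_c,v)$, and then speed up time by $\lambda$. We obtain $O(L)$ pursuers of speed $\rho$ that can watch, for time $2H$, any $\lambda$-Lipschitz curve starting at the center. Projecting them onto the disk increases neither their speeds nor their distances to the evader.

At each time $kH$, for $k\ge0$, start such a team against the fictitious evader

$$e(t)-\max\{0,\ 1-(t-kH)/H\}\,e(kH).$$

This curve starts at the center and has speed at most $1+L/H\le\lambda$. It equals $e$ on $[(k+1)H,(k+2)H]$, and also on $[0,H]$ when $k=0$. The team can return to its initial positions by time $(k+3)H$. Three teams in rotation therefore suffice. ∎

## VII. CONCLUSIONS

We studied how long $N$ slower detection regions can keep a DDR under surveillance in the plane, when they choose their initial positions and know its past motion. A single speed ratio $\rho_c\in[1/\sqrt2,1)$ separates linear growth in $N$ from growth bounded by a smaller power of $N$. Above that ratio, a number of pursuers proportional to the diameter of a circular workspace can watch the evader forever.

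The upper bound $1-10^{-8}$ on $\rho_c$ comes from a construction whose constants we did not optimize. It establishes that the linear regime exists, but it does not give practical team sizes. The value of $\rho_c$, the growth of $T_N$ at $\rho_c$, and the exact exponent below $\rho_c$ remain to be determined.
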